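# Lower Bounds on Learning k-Decision Lists with Long Monomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample on $n$ variables that is consistent with a $k$-decision list can be fitted in polynomial time by a list of $O(n^k)$ nodes. Hancock, Jiang, Li and Tromp [10] gave evidence that nearly shortest lists are hard to find. They asked whether the task becomes easier if the output may use monomials of length $2k$, or of any length. We answer both parts of this question, with optimal exponents.

For fixed $k\ge2$ and $0<\epsilon<1/2$, it is NP-hard to distinguish samples consistent with a monotone $k$-decision list of at most $n^\epsilon$ nodes from samples for which every consistent decision list, with monomials of any length, has at least $n^{k-\epsilon}$ nodes. For weighted votes of arbitrary monomials the corresponding bound is $n^{k-1-\epsilon}$, and an algorithm matches this exponent. The case $k=1$ is exceptional: if a 1-decision list of $l$ nodes fits the sample, a general list of at most $l+1$ nodes can be found in polynomial time. However, if monomials may contain at most $n^\theta$ negated variables, for a fixed $\theta<1$, then the ratio $n^{1-\theta-\epsilon}$ is unattainable unless P = NP.

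## 1 Introduction

Suppose a set of labeled vectors in $\{0,1\}^n$ is consistent with a short $k$-decision list. Rivest's algorithm [16] finds a consistent list, but its length may be of order $n^k$. Hancock, Jiang, Li and Tromp [10] showed that the shortest list cannot be approximated within $2^{\log^\delta n}$, for any $\delta<1$, unless NP has quasi-polynomial time algorithms. In Section 3.3 of their paper they asked whether it helps to allow a $2k$-decision list, or an arbitrary decision list, as output. They treated the variant in which negations are forbidden.

The following table gives the answer. Each entry is an approximation ratio achievable in polynomial time, up to a constant factor. Unless P = NP, no entry $n^a$ with $a\ge1$ can be replaced by $n^{a-\epsilon}$.

| Output | $k=1$ | $k\ge2$ |
|---|---|---|
| $k'$-decision list, any fixed $k'\ge k$ | $n$ | $n^k$ |
| general decision list | $1$ | $n^k$ |
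| weighted vote of arbitrary monomials | $1$ | $n^{k-1}$ |

Thus longer monomials never improve the exponent for lists when $k\ge2$. When $k=1$ they remove the difficulty altogether, so Theorem 9 of [10] needs some restriction on negations. We show that a mild one suffices: the ratio stays polynomial even with $n^{0.99}$ negated variables per monomial. The lower bounds hold even if the output size may be multiplied by any fixed polynomial in the optimum.

We know of no earlier polynomial lower bound for $k$-decision list targets. The $n^\epsilon$ bound for general lists in [10], and the hardness of learning DNF in [1], use targets whose own monomials are long. On the algorithmic side, Dhagat and Hellerstein [5] find short lists when the number of 0-1 alternations is fixed, and Klivans and Servedio [12] trade running time against sample size.

All our ratios are measured in $n$. The hard samples have polynomial size, with a degree depending on $\epsilon$. We make no claim about ratios measured in the number of examples, or about attribute-efficient learning with unrestricted hypotheses.

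## 2 Concept Classes and Their Approximation

We use the following representations.

- A *monomial* is a conjunction of zero or more literals, also viewed as a 0-1 valued function.
- A *decision list* is a sequence of nodes $(T_1,b_1)\dots(T_l,b_l)$, with monomials $T_i$ and bits $b_i$. It outputs the bit of the first satisfied monomial, or 0 if there is none. Its size is $l$. It is a *$k$-decision list* if its monomials have at most $k$ literals, and *monotone* if they have no negated variables.
- A *vote* of size $l$ outputs 1 exactly when $\sum_{i\le l}c_iT_i>0$, for monomials $T_i$ and real weights $c_i$. A decision list is a vote of the same size, with weights $\pm2^{-i}$. A weighted majority of decision trees is a vote with one monomial per leaf.

An algorithm approximates $k$-decision lists by a class $H$ within $\rho$ if, given a sample whose shortest consistent $k$-decision list has size $l\ge1$, it outputs a consistent member of $H$ of size at most $\rho l$. Throughout, $k$ is fixed. We need two known facts.

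**Theorem 1**

1. *A consistent $k$-decision list of size $O(n^k)$ can be found in polynomial time whenever a consistent $k$-decision list exists [16].*
2. *A decision tree with $L$ leaves is equivalent to a decision list of at most $L$ nodes whose monomials have at most $\log_2L$ literals [4].*

The other upper bounds in the table come from removing many examples at once. Part 1 below applies the nested differences of Helmbold, Sloan and Warmuth [11], whose connection with 1-decision lists is studied in [7].

**Theorem 2** *Given a sample consistent with a $k$-decision list of size $l\ge1$, one can find in polynomial time*

1. *a consistent decision list of size at most $l+1$, if $k=1$;*
2. *a consistent vote of size $O(ln^{k-1})$.*

**Proof.** Append to the unknown list a node with the empty monomial and output 0. Replace each node with an empty monomial by two nodes, testing $x_1$ and $\bar x_1$. The list now has at most $l+1$ runs of equal outputs. Their outputs $b_1,b_2,\dots$ alternate, and we try both values of $b_1$.

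In round $j$, let $V_j$ consist of all monomials of $1$ to $k$ literals that no remaining example with label $1-b_j$ satisfies. Remove the examples that satisfy a member of $V_j$; they all have label $b_j$. By induction, $V_j$ includes the monomials of run $j$, and every example decided by the first $j$ runs is gone after round $j$. So the sample first becomes empty after some round $r\le l+1$.

For $k=1$, let $T_j$ be the conjunction of the negations of the literals in $V_1\cup\dots\cup V_{j-1}$. An example satisfies $T_j$ exactly when it reaches round $j$. Hence $(T_r,b_r)\dots(T_1,b_1)$ is consistent.

For general $k$, put
$$F_j=\sum_t\Big(t-t\prod_{\lambda:\ t\lambda\in V_j}\bar\lambda\Big),$$
where $t$ ranges over monomials with fewer than $k$ literals, and $\lambda$ over literals on variables outside $t$. Then $F_j$ has $O(n^{k-1})$ monomials, takes nonnegative integer values, and is positive exactly when a member of $V_j$ is satisfied. If $R$ is two more than the number of choices of $t$, the vote $\sum_j(2b_j-1)R^{-j}F_j$ is consistent. ■

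For the lower bounds, Section 3 produces a monotone circuit whose smallest certificate is hard to estimate, and turns it into a sample. Small certificates give short $k$-decision lists. Sections 4 and 5 prove the converses: a small list, or a small vote, yields a small certificate. Each converse needs its own encoding of the gates.

## 3 Certificates and Their Samples

A *circuit* here has one output and consists of AND and OR gates of fan-in two. Inputs count as gates. The *guards* of a gate $u\wedge u'$ are $\{u\}$ and $\{u'\}$. The only guard of $u\vee u'$ is $\{u,u'\}$. An input has no guards.

A *certificate* is a set of gates that contains the output gate, denoted $\mathrm{out}$, and meets every guard of each of its members. The gates with value 1 under an accepted assignment form a certificate. Conversely, setting the inputs in a certificate to 1 makes the circuit accept.

### 3.1 Non-approximability of Certificates

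The related problem of minimizing the number of true inputs was studied in [2], and is NP-hard to approximate within $2^{\log^{1-o(1)}n}$ [6]; see [8] for a recent account. We need a polynomial gap, so we include a proof. It borrows several ideas:

- encoding witnesses so that a small set contains few of them, from Umans [17], whose circuits may use negations;
- taking a conjunction over hash functions, from Marx [13];
- multiplying instances, as in [10, 2].

**Theorem 3** *For each $\eta>0$, a polynomial time algorithm maps a 3-CNF formula $\varphi$ on $N$ variables to an integer $M\ge N$ and a circuit of at most $M$ gates. The smallest certificate has size at most $M^\eta$ if $\varphi$ is satisfiable, and at least $M^{1-\eta}$ otherwise.*

**Proof.** Assume $\varphi$ is nonempty and has no repeated clauses. Fix an integer $c\ge\max(3,3/\eta)$. Take a prime $p$ between $(2cN)^c$ and twice that number, and a generator $\gamma$ of $\mathbb F_p^*$. For $x\in\{0,1\}^i$ with $i\le N$, define
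$$f_x(X)=\sum_{j\le i}x_jX^{j-1},\qquad E_y(x)=\big(f_x(y),f_x(\gamma y),\dots,f_x(\gamma^{c-1}y)\big),$$
and $\Gamma(x)=\{E_y(x):y\in\mathbb F_p\}$. The next claim follows the argument for folded Reed–Solomon codes in [9].

**Claim 4** *If $Z\subseteq\mathbb F_p^c$ and $|Z|<p^{c-1}$, then at most $p^c$ strings $x$ of each length $i\le N$ have $\Gamma(x)\subseteq Z$.*

**Proof.** Let $h=\lfloor p/(cN)\rfloor$, so that $h^c\ge p^{c-1}>|Z|$. Some nonzero polynomial $Q$ in $c$ variables, of degree less than $h$ in each, vanishes on $Z$. If $\Gamma(x)\subseteq Z$, then $Q(f_x(X),\dots,f_x(\gamma^{c-1}X))$ has $p$ roots and degree less than $p$, so it is zero.

The polynomial $X^{p-1}-\gamma$ is irreducible, since a root $\xi$ has the $p-1$ conjugates $\xi^{p^j}=\gamma^j\xi$. In the field it defines, $f_x(\gamma^jX)=f_x(X)^{p^j}$. Thus $f_x$ is a root in this field of $Q(Y,Y^p,\dots,Y^{p^{c-1}})$. That polynomial is nonzero and has degree less than $p^c$, because $h\le p$. Distinct strings of length $i$ give distinct roots. ■

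We build a circuit $C$ with an input $z_\sigma$ for each $\sigma\in\mathbb F_p^c$, and identify an assignment with its set $Z$ of true inputs. Take a prime $r$ between $2N^2p^{2c}$ and twice that number. For $\alpha\in\mathbb F_r$, the *$\alpha$-fingerprint* of $x$ is $f_x(\alpha)\bmod r$.

A *test* is an element of $\mathbb F_p$ or a clause of $\varphi$. The *state* of $x$ for the test $y\in\mathbb F_p$ is $E_y(x)$. Its state for a clause is 1 if the partial assignment $x$ makes a literal of the clause true, and 0 otherwise. When a bit is appended to a string of known length, its fingerprint and each of its states can be updated from the old value alone.

For each $\alpha$, introduce gates $G_i^\alpha(a,\tau,\sigma)$, where $0\le i\le N$, $a\in\mathbb F_r$, and $\sigma$ is a possible state for the test $\tau$. The gate $G_0^\alpha(a,\tau,\sigma)$ is the constant 1 if $a$ and $\sigma$ are the fingerprint and state of the empty string, and 0 otherwise. Put
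$$A_i^\alpha(a)=\bigwedge_{y\in\mathbb F_p}\bigvee_\sigma\big(G_i^\alpha(a,y,\sigma)\wedge z_\sigma\big),$$
$$G_{i+1}^\alpha(a',\tau,\sigma')=\bigvee_{(a,\sigma)}\big(G_i^\alpha(a,\tau,\sigma)\wedge A_i^\alpha(a)\big).$$
The last disjunction is over the pairs that some value of bit $i+1$ updates to $(a',\sigma')$. The output of $C$ is
$$\Big(\bigwedge_\alpha\bigvee_a\bigwedge_{\text{clauses }\tau}G_N^\alpha(a,\tau,1)\Big)\ \vee\ \bigwedge_\sigma z_\sigma .$$
This function is not constant, so we can eliminate constants and reduce the fan-in to two. The result has at most $p^d$ gates, where $d$ depends only on $c$.

**Claim 5** *If $\varphi$ is satisfiable, $C$ accepts a set of size at most $p^2$. If $C$ accepts a set of size less than $p^{c-1}$, then $\varphi$ is satisfiable.*

**Proof.** Given a satisfying assignment, let $Z$ be the union of $\Gamma(x)$ over its proper prefixes $x$. Then $|Z|\le Np\le p^2$. By induction on $i$, every gate $G_i^\alpha$ naming the fingerprint and a state of the prefix of length $i$ is true. So $C$ accepts.

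Now suppose $C$ accepts $Z$ and $|Z|<p^{c-1}$. Let $S_i=\{x\in\{0,1\}^i:\Gamma(x)\subseteq Z\}$. Let $S_0'$ consist of the empty string, and let $S_{i+1}'=S_i\times\{0,1\}$. By Claim 4, each $S_i'$ has fewer than $2p^{2c}$ unordered pairs. A pair has equal fingerprints for fewer than $N$ values of $\alpha$. So we can fix an $\alpha$ whose fingerprint is injective on each $S_i'$.

We show by induction that if $G_i^\alpha(a,\tau,\sigma)$ is true, then some $x\in S_i'$ has fingerprint $a$ and state $\sigma$ for $\tau$. This holds for $i=0$. If it holds for $i$, then injectivity makes $x$ depend only on $a$. Hence $A_i^\alpha(a)=1$ implies $E_y(x)\in Z$ for every $y$, that is, $x\in S_i$. Both extensions of $x$ then lie in $S_{i+1}'$, which gives the statement for $i+1$.

Since $Z$ is not the full set, some $a$ makes $G_N^\alpha(a,\tau,1)$ true for all clauses $\tau$. The unique member of $S_N'$ with fingerprint $a$ satisfies $\varphi$. ■

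Let $C^1=C$, and obtain $C^{j+1}$ from $C$ by replacing each input with a separate copy of $C^j$. Then $C^d$ has at most $p^d\sum_{j<d}p^{cj}\le p^{(c+1)d}$ gates. Set $M=p^{(c+1)d}$.

If $\varphi$ is satisfiable, use recursively a certificate of $C$ with at most $p^2$ inputs. This gives a certificate of $C^d$ of size at most $p^d\sum_{j<d}p^{2j}\le p^{3d}\le M^\eta$. Otherwise every accepted assignment, and hence every certificate, has at least $p^{(c-1)d}\ge M^{1-\eta}$ inputs in it. ■ (End of proof of Theorem 3.)

### 3.2 From Circuits to Samples

Fix a circuit from Theorem 3; we may assume $M$ is large. An *item* is a pair $(v,b)$ of a gate and a bit. A *code* consists of

- a set of variables divided into $k$ parts;
- for each item $e$, a monomial $m_e$ with one unnegated variable from each part;
- a set $W$ of assignments to the variables, called *words*, each satisfying at most one $m_e$.

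A word *carries* $e$ if it satisfies $m_e$. It is *blank* if it carries nothing.

The sample has $B$ disjoint copies of these variables, called *blocks*. A *vector* has a word in every block, and carries the items that its words carry. A vector has *label* $b$ if

1. it carries $(\mathrm{out},b)$, and
2. whenever it carries $(v,1-b)$, there is a guard of $v$ such that it carries $(u,b)$ for every $u$ in that guard.

**Claim 6** *A certificate $U$ gives a monotone $k$-decision list of size $2B|U|$ that outputs $b$ on every vector with label $b$.*

**Proof.** Order $U$ topologically, from the inputs upward. For each $v\in U$ in turn, list the nodes $(m_{(v,b)},b)$ for both bits $b$ and all blocks. A vector with label $b$ satisfies a node for $(\mathrm{out},b)$. If it satisfies a node for $(v,1-b)$, then the guard in condition 2 meets $U$, so it also satisfies an earlier node. Hence the first node it satisfies has output $b$. ■

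The set of all gates is a certificate. So no vector has both labels, and some $k$-decision list is always consistent with all labeled vectors.

Choose a constant $s$ and a set of *backgrounds*, which are vectors consisting of blank words. The *sample* is the set of all labeled vectors that differ from some background in at most $s$ blocks. It can be listed in polynomial time if $B$, $|W|$ and the number of backgrounds are polynomial in $M$.

Once a background and a set $J$ of $s$ blocks are fixed, call a vector *local* if it agrees with the background outside $J$. Every labeled local vector is in the sample. A monomial *touches* a block if it has a literal there.

For $k\ge2$ we always use the following backgrounds. Include in $W$ the word that is 1 on the first part and 0 elsewhere, together with its complement. Both are blank, and **every literal is false on exactly one of them**. This is the step that fails for $k=1$.

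Fix a constant $w$, let $B$ be a power of two, and identify the blocks with $\mathbb F_B$. Each polynomial over $\mathbb F_B$ of degree less than $2w+2$ defines a background: the first bit of its value at a block selects one of the two blanks. For a random polynomial these selections are $(2w+2)$-wise independent fair bits.

Restricting to a few random blocks is a familiar device in proof complexity; see [3].

**Lemma 7** *Let $k\ge2$, and let $B$ be large in terms of $s$ and $w$. Given at most $B^{w/2}$ monomials, there are a background and a set $J$ of $s$ blocks such that each of the monomials that is satisfied by a local vector touches at most $w$ blocks of $J$.*

**Proof.** Choose the background and $J$ at random. Consider a monomial touching $t$ blocks.

If $t\le\sqrt B$, it touches more than $w$ blocks of $J$ with probability at most $\binom s{w+1}B^{-(w+1)/2}$.

If $t>\sqrt B$, select one of its literals in each touched block, and let $X$ count those that are false in the background. Limited independence gives $\mathrm E(X-t/2)^{2w+2}=O(t^{w+1})$, as for independent bits. Markov's inequality then gives
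$$\Pr[X\le s]=O(t^{-(w+1)})=O(B^{-(w+1)/2}).$$
If $X>s$, a false literal lies outside $J$, so no local vector satisfies the monomial.

The total failure probability is $O(B^{-1/2})<1$. ■

Both converses use the following observation.

**Claim 8** *If a set $Y$ of gates contains no certificate, there is $U\subseteq Y$ such that $\mathrm{out}\notin U$ and every $v\in Y\setminus U$ has a guard disjoint from $U$.*

**Proof.** Scan the gates from the inputs upward. Put $v$ into $U$ if $v\in Y$ and $U$ already meets all guards of $v$. If $\mathrm{out}$ entered $U$, then $U$ would be a certificate. ■

Given at most $w$ gates of $Y\setminus U$, choose such a guard for each. Their *$b$-completion* consists of $(\mathrm{out},b)$ and the items $(u,b)$ with $u$ in a chosen guard. It has at most $2w+1$ items, none with its gate in $U$. A vector has label $b$ if it carries the $b$-completion and otherwise only items of the given gates.

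## 4 Non-approximability by General Decision Lists

In this section each part has $q=\lceil(2M)^{1/k}\rceil$ variables, and the monomials $m_e$ are distinct but otherwise arbitrary. An assignment is *sparse* if it has at most one 1 in each part. The words are the sparse assignments and, when $k\ge2$, the two complementary blanks. We take $s=3w+1$.

**Lemma 9** *Fix a background and a set $J$ of $s$ blocks. Suppose that, in a consistent decision list, every monomial satisfied by a local vector touches at most $w$ blocks of $J$. If $L'$ of these monomials have an unnegated variable in $J$, then there is a certificate of size at most $wL'$.*

**Proof.** Let $Y$ be the set of gates $v$ such that one of these monomials contains $m_{(v,0)}$ or $m_{(v,1)}$ within a block of $J$. A word carries at most one item, so $|Y|\le wL'$. Suppose $Y$ contains no certificate, and take $U$ from Claim 8.

Call a local vector *clean* if its words in $J$ are sparse and it carries no item whose gate is in $U$. A clean vector carrying only $(\mathrm{out},1)$ has label 1. Hence some monomial of the list is satisfied by a clean vector. Let $T$ be the first such monomial, whether or not that vector is labeled.

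Let $x$ be the local vector whose 1s in $J$ are exactly the unnegated variables of $T$ in $J$. It is obtained by erasing 1s from a clean vector satisfying $T$. So it is clean, and it still satisfies $T$. It carries at most $w$ items, and their gates lie in $Y\setminus U$.

At least $2w+1$ blocks of $J$ are untouched by $T$. For $b=0,1$, write the $b$-completion of these gates into untouched blocks, using sparse words, and call the result $x^b$. Then $x^b$ is a clean example with label $b$ that satisfies $T$. By the choice of $T$, it satisfies no earlier monomial. The list therefore gives $x^0$ and $x^1$ the same value, a contradiction. ■

### 4.1 The Case k ≥ 2

**Theorem 10** *Fix $k\ge2$ and $0<\epsilon<1/2$. It is NP-hard to distinguish samples on $n$ variables that are consistent with a monotone $k$-decision list of size at most $n^\epsilon$ from samples for which every consistent decision list has size at least $n^{k-\epsilon}$.*

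**Proof.** Apply Theorem 3 with a rational $\eta\le\epsilon/(2k^2)$. Let $w=\lceil2/\eta\rceil$, and let $B$ be the power of two with $M^\eta\le B<2M^\eta$. Then $n=kqB=\Theta(M^{1/k+\eta})$ and $B^{w/2}\ge M$.

If $\varphi$ is satisfiable, Claim 6 gives a list of size at most $4M^{2\eta}\le n^\epsilon$.

Otherwise, consider a consistent list of size $L$. If $L\le M$, Lemmas 7 and 9 give $wL\ge M^{1-\eta}$. This also holds trivially if $L>M$. Since $(k-\epsilon)(1/k+\eta)<1-\eta$, we get $L\ge n^{k-\epsilon}$. ■

### 4.2 The Case k = 1

By Theorem 2, hardness for $k=1$ requires a restriction on the output. We restrict only the number of negations.

**Theorem 11** *Fix $0\le\theta<1$ and $0<\epsilon<(1-\theta)/2$. It is NP-hard to distinguish samples consistent with a monotone 1-decision list of size at most $n^{\theta+\epsilon}$ from samples for which every consistent decision list with at most $n^\theta$ negated variables per monomial has size at least $n^{1-\epsilon}$.*

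**Proof.** Choose $0<\eta\le\epsilon/3$ so that $\beta=(\theta+\eta)/(1-\theta)$ is rational. Let $B=\lceil M^\beta\rceil$ and $w=\lceil(1+\beta)/\eta\rceil$. The only background is the zero vector. We have
$$n=2MB=O(M^{\eta w}),\qquad B=\Theta(n^\theta M^\eta).$$
If $\varphi$ is satisfiable, Claim 6 gives a list of size at most $2BM^\eta=O(n^{\theta+2\eta})$.

Otherwise, take a consistent list of size $L\le n$ that obeys the restriction, and choose $J$ at random. Local vectors have at most $s$ ones, so we can disregard monomials with more than $s$ unnegated variables. Each other monomial touches at most $n^\theta+s$ blocks. The probability that any of them touches more than $w$ blocks of $J$ is therefore $O(nM^{-\eta(w+1)})=o(1)$.

The expected number of them with an unnegated variable in $J$ is at most $Ls^2/B$. By Markov's inequality, some $J$ satisfies the hypothesis of Lemma 9 with $L'\le2Ls^2/B$. Hence $L=\Omega(BM^{1-\eta})=\Omega(n^{1-\eta})$. ■

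Taking $\theta$ small and using Theorem 1(2), we obtain the following.

**Corollary 12** *Unless P = NP, for no $\epsilon>0$ can 1-decision lists be approximated in polynomial time within $n^{1-\epsilon}$ by $k'$-decision lists, for any fixed $k'$, or by decision trees measured by their number of leaves.*

## 5 Non-approximability by Votes

Let $k\ge2$. By Theorem 2, votes save a factor of $n$ over lists. We show that they save essentially no more.

**Theorem 13** *Fix $k\ge2$ and $0<\epsilon<1/2$. It is NP-hard to distinguish samples on $n$ variables that are consistent with a monotone $k$-decision list of size at most $n^\epsilon$ from samples for which every consistent vote has size at least $n^{k-1-\epsilon}$.*

**Proof.** On sparse words, a vote can use long strings of negations to test many items at once. We prevent this by filling the words with additional 1s.

Let $q=2^d$ be the least power of two with $q^{k-1}\ge2M$. Part $j$ has a variable $(j,a)$ for each $a\in\mathbb F_2^d$. Give each item $e$ its own *address* $(a_1,\dots,a_k)$ with $a_1+\dots+a_k=0$. Let $m_e$ be the product of the variables $(j,a_j)$.

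Put $D=k(k^2+1)$. Choose $t_1,\dots,t_k\in\mathbb F_2^D$ with disjoint supports of size $k^2+1$, and let $R_j$ be the Hamming ball of radius $k$ about $t_j$. For an item $e$, a linear map $f:\mathbb F_2^d\to\mathbb F_2^D$, and a set $S\subseteq[k]$, define the word $z(e,f,S)$ as follows:

- the variable $(j,a_j)$ is 1 exactly when $j\in S$;
- for $a\ne a_j$, the variable $(j,a)$ is 1 exactly when $f(a-a_j)\in R_j$.

This word carries no item other than $e$. Indeed, suppose it carried one with address $a'$, and let $I=\{j:a_j'\ne a_j\}$, a nonempty set. Then $\sum_{j\in I}f(a_j'-a_j)=0$ would lie within distance $k^2$ of $\sum_{j\in I}t_j$, whose weight exceeds $k^2$. So the word carries $e$ if $S=[k]$, and is blank otherwise.

Let $W$ consist of these words and the two complementary blanks. There are $q^D$ maps $f$, so $|W|$ is polynomial in $M$.

**Claim 14** *Let $Z\subseteq\mathbb F_2^d\setminus\{0\}$ be nonempty, and let $t\in\mathbb F_2^D$. For a random linear map $f$, the probability that $f(Z)$ misses the ball of radius $k$ about $t$ is $O(|Z|^{-k-1})$.*

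**Proof.** Reveal the coordinates $f_1,\dots,f_D$ in turn, maintaining a set $Z'$ that is initially $Z$. If at least a quarter of the $a\in Z'$ have $f_i(a)$ equal to the $i$th bit of $t$, retain just those. Otherwise leave $Z'$ unchanged and record a failure. The set $Z'$ always has size at least $4^{-D}|Z|$.

The bits $f_i(a)$, for $a\in Z'$, are fair and pairwise independent. By Chebyshev's inequality, each step fails with conditional probability at most $4/|Z'|$. More than $k$ failures thus occur with probability at most $2^D(4^{D+1}/|Z|)^{k+1}$. If there are at most $k$ failures, every member of the final $Z'$ is mapped into the ball. ■

Say that a monomial $T$ on one block *notices* $e$ under $f$ if
$$\sum_{S\subseteq[k]}(-1)^{|S|}\,T(z(e,f,S))\ne0 .$$

**Claim 15** *For a random $f$, the expected number of items noticed by any fixed monomial is bounded by a constant depending only on $k$.*

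**Proof.** Let $T$ have $\lambda$ literals. If $T$ omits a variable of $m_e$, the sum cancels in pairs. So at most $\lambda^k$ items can be noticed, and we may assume $\lambda\ge2k$.

Fix one of these items $e$. For $e$ to be noticed, the $\lambda-k$ literals on variables outside $m_e$ must all be true in the words $z(e,f,S)$. At least $\lambda/(4k)$ of them have the same sign and lie in the same part $j$. Let $Z$ be the set of differences $a-a_j$ for their variables $(j,a)$.

If these literals are negated, $f(Z)$ must miss $R_j$. If they are unnegated, $f(Z)$ must lie in $R_j$. It then misses the ball of radius $k$ about 0, since $k^2+1>2k$. By Claim 14, either event has probability $O(\lambda^{-k-1})$. ■

Choose $\eta$, $w$ and $B$ as in Theorem 10. Let $s=w^2\Lambda+2w+1$, where $\Lambda$ is a sufficiently large integer depending only on $k$ and $w$.

**Claim 16** *If a vote of size $L\le M$ is consistent with the sample, there is a certificate of size $O(L)$.*

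**Proof.** Take a background and $J$ from Lemma 7. On a local vector with words $y=(y_i)_{i\in J}$, the weighted sum has the form
$$P(y)=\sum_Tc_T\prod_{i\in J}T_i(y_i),$$
with at most $L$ products, each having at most $w$ nonconstant factors. By Claim 15, we can fix $f$ so that the monomials $T_i$ notice $O(L)$ items in total. Let $Y$ be the set of gates of these items. Suppose $Y$ contains no certificate, and take $U$ from Claim 8. Write $z_e=z(e,f,[k])$.

Following Minsky and Papert [14], let $\bar P$ be the average of $P$ over all permutations of $J$. Permutations preserve labels. So $\bar P>0$ on local vectors with label 1, and $\bar P\le0$ on those with label 0.

Fix a blank word $o$, and write each factor as $T_i(o)+(T_i(y_i)-T_i(o))$. Expanding and averaging gives
$$\bar P(y)=\sum_{I\subseteq J,\ |I|\le w}g(y_I).\tag{1}$$
For each number of arguments, $g$ is a symmetric function of those arguments. It is a linear combination of products that have one factor $T_i(\cdot)-T_i(o)$ for each argument. Two properties follow:

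- $g$ vanishes if any argument is $o$;
- if $e$ is not noticed, $g(z_e,\dots)$ is a signed sum of the $2^k-1$ values $g(z(e,f,S),\dots)$ with $S\ne[k]$.

Call a word *basic* if it is blank or is $z_e$ with the gate of $e$ in $Y\setminus U$. Call it *clean* if it is blank or is $z_e$ with the gate of $e$ outside $U$. Define
$$\mu=\max\big\{\Lambda^j\,|g(y_1,\dots,y_j)| : 0\le j\le w,\ y_1,\dots,y_j\text{ basic}\big\}.$$
A clean word that is not basic carries an unnoticed item. Applying the second property to each such argument gives
$$|g(y_1,\dots,y_j)|\le2^{kw}\mu\Lambda^{-j}\quad\text{for clean }y_1,\dots,y_j.\tag{2}$$
In the rest of this proof, implied constants depend only on $k$ and $w$.

Let $u_1,\dots,u_r$, where $r\le w$, be the distinct words in a tuple attaining $\mu$. For $x\in\{0,\dots,w\}^r$, let $y(x)$ contain $\Lambda x_h$ copies of each $u_h$, with $o$ in the remaining positions. Write $g_\nu$ for the value of $g$ on $\nu_h$ copies of each $u_h$. By (1) and (2),
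$$\bar P(y(x))=\sum_{|\nu|\le w}g_\nu\prod_h\binom{\Lambda x_h}{\nu_h}
=\sum_{|\nu|\le w}\Lambda^{|\nu|}g_\nu\prod_h\frac{x_h^{\nu_h}}{\nu_h!}+O(\mu/\Lambda).$$
The last sum is a polynomial $Q(x)$ of degree at most $w$, with a coefficient of absolute value at least $\mu/w!$. By interpolation, its coefficients are fixed linear combinations of its values on $\{0,\dots,w\}^r$. So some $x$ in this grid has $|Q(x)|\ge\rho\mu$, where $\rho>0$ depends only on $w$. Fix this $x$.

The vector $y(x)$ carries at most $w$ distinct items, with gates in $Y\setminus U$. It also has at least $2w+1$ positions holding $o$. For $b=0,1$, write the $b$-completion of these gates into such positions, using the words $z_e$. The result $y^b$ has label $b$ and consists of clean words.

Only $O(\Lambda^{j-1})$ sets $I$ of size $j$ meet the changed positions. So (1) and (2) give
$$\bar P(y^b)=Q(x)+O(\mu/\Lambda)\qquad(b=0,1).$$
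If $\mu=0$, both values are zero. If $\mu>0$ and $\Lambda$ is large enough, both have the sign of $Q(x)$. Either case contradicts $\bar P(y^1)>0\ge\bar P(y^0)$. ■

Here $n=kqB=\Theta(M^{1/(k-1)+\eta})$. If $\varphi$ is satisfiable, Claim 6 gives a list of size at most $4M^{2\eta}\le n^\epsilon$. Otherwise, by Claim 16, every consistent vote has size $\Omega(M^{1-\eta})$. This exceeds $n^{k-1-\epsilon}$, because $(k-1-\epsilon)(1/(k-1)+\eta)<1-\eta$. ■ (End of proof of Theorem 13.)

The method of Pitt and Valiant [15] transfers these bounds to learning.

**Corollary 17** *Fix $k\ge2$ and $a,\epsilon>0$. Unless NP = RP, no polynomial time PAC learning algorithm for $k$-decision lists of size $l$ has as its hypotheses decision lists of size at most $l^an^{k-\epsilon}$. The same holds for votes of size at most $l^an^{k-1-\epsilon}$.*

**Proof.** Apply Theorem 10 or 13 with a parameter $\epsilon'<\min(1/2,\epsilon/(a+1))$. Run the learner, with its polynomial time limit, on the uniform distribution over the sample. Require error less than the weight of one example. Accept if the output is consistent and has size below $n^{k-\epsilon'}$ for lists, or $n^{k-1-\epsilon'}$ for votes. Satisfiable formulas are accepted with high probability, and unsatisfiable formulas never are. ■
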